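\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newcommand{\kmin}{\underline{k}}
\newcommand{\kmax}{\overline{k}}
\newcommand{\Sf}{\Sigma_f}
\newcommand{\Sd}{\Sigma_p}
\newcommand{\St}{\widetilde{S}}
\newcommand{\cH}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
{\Large{\textbf{Sharp bounds on the number of subdomain solves for the algebraic coupling of symmetric two-physics problems}}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

\textbf{Abstract}
{The worst-case cost of coupling two subproblems with symmetric positive definite Schur complements, such as the Stokes and Darcy equations, is determined for methods that access them only through subdomain solves. Suppose that both Schur complements have spectrum in $[1,\kappa]$, and that an unknown basis diagonalizes them and the mass matrix up to a factor $\beta\in[2,\kappa]$. For large $\kappa$, the number of solves necessary and sufficient to halve the error is then $(2\log\kappa/\log\beta)^{\Theta(\log\beta)}$. In particular, no fixed power of $\log\kappa$ suffices for every $\beta$, even for adaptive and randomized methods. The energy norm is a threshold: if the assumption is made on the $\nu$-th powers of the Schur complements, with $\beta$ fixed and large enough, the cost is $\Theta(\log\kappa)$ for $\nu>1$ and $\kappa^{(1-\nu)/2+o(1)}$ for $0<\nu<1$. For $\nu=1$ and fixed $\beta$, the cost without Robin conditions is $\kappa^{1/4+o(1)}$.}

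\medskip

\section{Introduction and problem setting}\label{sect:setting}

Filtration of a viscous fluid through a porous bed \cite{DMQ} is a standard test for methods that couple two models by solving them separately. The Stokes equations in $\Omega_f$ and Darcy's equation in $\Omega_p$,
\[
-\nabla\cdot(2\mu_f\nabla^s\mathbf{u}_f-p_f\boldsymbol{I})=\mathbf{f}_f\,,\quad \nabla\cdot\mathbf{u}_f=0\,,
\qquad\qquad
-\nabla\cdot(\boldsymbol{\eta}_p\nabla p_p)=f_p\,,
\]
are linked on an interface $\Gamma$ by mass conservation, balance of normal stresses, and a slip law with coefficient $\xi_f$. After discretization and elimination of all other unknowns, the normal velocity $\lambda$ on $\Gamma$ solves
\begin{equation}\label{eq:schur}
\Sigma\lambda=b\,,\qquad \Sigma=\Sf+\Sd\,.
\end{equation}
We study \eqref{eq:schur} for any two physics whose Schur complements $\Sf$ and $\Sd$ are symmetric and positive definite (SPD). We use an $L^2(\Gamma)$-orthonormal basis, write $\|v\|_X^2=v^TXv$, and scale the system so that
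\begin{equation}\label{eq:kappa}
I\le\Sigma_i\le\kappa I\,,\qquad i=f,p\,.
\end{equation}
A \emph{local solve} is one evaluation of $\Sigma_iv$, $\Sigma_i^{-1}v$ or $(\Sigma_i+sI)^{-1}v$ with $s>0$. These amount to solving one subproblem with prescribed normal velocity, with prescribed normal stress, or with a Robin condition on $\Gamma$.

Discacciati and Robinson \cite{DR} proposed the Neumann-Neumann preconditioner
\begin{equation}\label{eq:PNN}
P_{NN}=\alpha_f\Sf^{-1}+\alpha_p\Sd^{-1}
\end{equation}
for the preconditioned conjugate gradient (PCG) method. They noted that the algebraic weighting rules of single-physics problems \cite{TW} have no known multi-physics counterpart, and they chose $\alpha_f$ and $\alpha_p$ by Fourier analysis, as is done for Robin-Robin methods \cite{DGG}. Such an analysis treats $\Sf$ and $\Sd$ as if they had common eigenvectors, and its predictions can fail when they do not \cite{GV}. Parameter-robust Stokes-Darcy preconditioners are available \cite{Boon,BKKM}, but they are built from the known Sobolev norms of this particular problem. For general pairs, two extremes are classical. If the matrices commute, alternating direction iterations halve the error in $O(\log\kappa)$ solves \cite{BV,Wachspress} (see \cite{Widlund} for a particular noncommuting case). If nothing is assumed, the cost is of order $\sqrt\kappa$ \cite{AS,WS}.

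In this work, we ask what the best algebraic strategy can achieve in between, when a frequency analysis is correct only up to constants. Let $\beta\ge1$ and $\nu>0$. We call the pair $(\Sf,\Sd)$ \emph{$(\beta,\nu)$-diagonalizable} if there are SPD matrices $F_0$, $F_f$, $F_p$, whose quadratic forms are diagonal in one common basis, such that
\begin{equation}\label{eq:hyp}
F_0\le I\le\beta F_0\,,\qquad F_i\le\Sigma_i^\nu\le\beta F_i\,,\quad i=f,p\,.
\end{equation}
The two symbols, that is, the diagonal entries of $F_f$ and $F_p$, need not be related in any way. The main case is $\nu=1$, since this is what energy estimates provide (see Sect.~\ref{sect:sd}). The cases $\nu>1$ and $\nu<1$ express the same comparison in stronger and in weaker norms.

An \emph{algebraic method} receives $b$, $\kappa$, $\beta$ and $\nu$, and it accesses $\Sf$ and $\Sd$ only through local solves. It may be nonlinear, adaptive and randomized, it uses exact arithmetic, and all its other operations are free. This includes Dirichlet-Neumann, Neumann-Neumann and Robin-Robin methods with any scalar parameters, their Krylov and quasi-Newton accelerations, and weights computed by probing. Let $T_\nu(\beta,\kappa)$ be the least $T$ for which some algebraic method with at most $T$ local solves returns $\widetilde\lambda$ such that
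\[
\|\widetilde\lambda-\lambda\|_\Sigma\le\tfrac12\|\lambda\|_\Sigma
\]
with probability at least $1/2$, for every $b$ and every $(\beta,\nu)$-diagonalizable pair of any size satisfying \eqref{eq:kappa}.

\begin{theorem}\label{thm}
\begin{enumerate}
\item[(i)] There are absolute constants $c,C,\kappa_0>0$ such that, for $\kappa\ge\kappa_0$ and $2\le\beta\le\kappa$,
\[
\Big(\frac{2\log\kappa}{\log\beta}\Big)^{c\log\beta}\le T_1(\beta,\kappa)\le\Big(\frac{2\log\kappa}{\log\beta}\Big)^{C\log\beta}.
\]
\item[(ii)] For fixed $\nu>1$ and $\beta\ge1$, $T_\nu(\beta,\kappa)=\Theta(\log\kappa)$ as $\kappa\to\infty$.
\item[(iii)] For fixed $0<\nu<1$ and $\beta\ge144^2$, $T_\nu(\beta,\kappa)=\kappa^{(1-\nu)/2+o(1)}$ as $\kappa\to\infty$.
\item[(iv)] If Robin solves are not allowed, then, for $\nu=1$ and fixed $\beta\ge1$, the least number of local solves is $\kappa^{1/4+o(1)}$ as $\kappa\to\infty$.
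\end{enumerate}
All the upper bounds are attained by PCG with a deterministic SPD preconditioner.
\end{theorem}

Thus, one algebraic method has polylogarithmic cost on the whole class $\nu=1$ with fixed $\beta$, but none has bounded cost. Moreover, a constant-factor error in the frequency analysis can change the exponent of $\log\kappa$ for every algebraic method. The lower bounds are worst-case statements about the class \eqref{eq:hyp}. They do not apply to methods that are given the diagonalizing basis, or other structure of a specific problem.

\section{Recursive preconditioner}\label{sect:method}

For a symmetric matrix $X\ge0$ and $s>0$, let $X^{[s]}=sX(X+sI)^{-1}=sI-s^2(X+sI)^{-1}$. This is the matrix of the quadratic $K$-functional of interpolation theory:
\begin{equation}\label{eq:K}
\|v\|^2_{X^{[s]}}=\min_u\,\big(\,\|u\|_X^2+s\|u-v\|^2\,\big)\,.
\end{equation}
Hence, $X^{[s]}$ increases with $X$ and with $s$, it is bounded by $X$ and by $sI$, and $(aX)^{[s]}\le aX^{[s]}$ for $a\ge1$.

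Throughout this section we assume \eqref{eq:kappa} and \eqref{eq:hyp}, and we set $S_s=(\Sf^\nu)^{[s]}+(\Sd^\nu)^{[s]}$, so that $S_s\le2sI$. Suppose that we can multiply by symmetric matrices $\St_s$ such that
\begin{equation}\label{eq:sigma}
\sigma^{-1}S_s\le\St_s\le S_s\,,\qquad 1\le s\le\kappa^\nu,
\end{equation}
for some $\sigma\ge1$. For $\nu=1$, we can take $\St_s=S_s$ and $\sigma=1$, and one product then costs one Robin solve in each subdomain.

Let $\gamma=3\sigma\beta$ and $m=\lceil3\gamma\log(4\gamma)\rceil$. With each band $[s,t]\subset[1,\kappa^\nu]$, we associate
\[
Z=\St_t+sI\,,\qquad J(u,v)=\|u\|^2_{\St_t}+s\|u-v\|^2 ,
\]
an approximate inverse $Q$ of $Z$, and a weighting operator $W$ such that $Wv$ almost minimizes $J(\cdot,v)$. They are defined as follows.
\begin{enumerate}
\item If $t\le2\gamma s$, set $P=s^{-1}I$ and $W_0=I$.
\item Otherwise, let $q=\sqrt{st}$, denote the objects of the bands $[s,q]$ and $[q,t]$ by the indices $-$ and $+$, and set
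\begin{equation}\label{eq:rec}
P=Q_++W_+Q_-W_+^T\,,\qquad W_0=W_+W_-\,.
\end{equation}
\item Define $Qv$ as the result of $m$ Chebyshev steps for $Zu=v$, with zero initial guess, preconditioner $P$, and spectral interval $[1/(6\gamma),6\gamma]$.
\item Set $W=W_0+Q\,(sI-ZW_0)$.
\end{enumerate}
The preconditioner for \eqref{eq:schur} is the operator $Q$ of the band $[1,\kappa^\nu]$. Step 2 has the form of an auxiliary space method \cite{Xu}, and step 3 is the polynomial stabilization of \cite{AV}. Here, the recursion bisects the logarithmic range of the Robin parameter, and no hierarchy of meshes is used.

\subsection{Convergence analysis}

Assumption \eqref{eq:hyp} enters the upper bounds only through the next result.

\begin{proposition}\label{prop:J}
For all $s>0$, $(\Sf^\nu+\Sd^\nu)^{[s]}\le\beta S_s$. Consequently, $S_t^{[s]}\le\beta S_s$ for all $t>0$, and
\begin{equation}\label{eq:chain}
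\gamma^{-1}\St_s\le\St_t^{[s]}\le\gamma\,\St_s\,,\qquad 1\le s\le t\le\kappa^\nu .
\end{equation}
\end{proposition}

\emph{Proof.} By \eqref{eq:hyp} and \eqref{eq:K},
\[
\|v\|^2_{(\Sf^\nu+\Sd^\nu)^{[s]}}\le\beta\min_u\big(\|u\|^2_{F_f+F_p}+s\|u-v\|^2_{F_0}\big)
\le\beta\sum_{i=f,p}\min_u\big(\|u\|^2_{F_i}+s\|u-v\|^2_{F_0}\big)\le\beta\|v\|^2_{S_s}.
\]
In the common basis, the middle inequality is the subadditivity of $x\mapsto xy/(x+y)$. Since $S_t\le\Sf^\nu+\Sd^\nu$, we get $S_t^{[s]}\le\beta S_s$. For $t\ge s$, we also have $S_t^{[s]}\ge S_s^{[s]}\ge S_s/3$, because $S_s\le2sI$. Together with \eqref{eq:sigma}, these bounds give \eqref{eq:chain}. $\Box$

\begin{proposition}\label{prop:rec}
For every band, $Q$ is symmetric, and
\begin{equation}\label{eq:ind}
\tfrac56Z^{-1}\le Q\le\tfrac76Z^{-1},\qquad J(Wv,v)\le2\,\|v\|^2_{\St_t^{[s]}}\quad\mbox{for all }v\,.
\end{equation}
For the band $[1,\kappa^\nu]$, the condition number of $Q\,(\Sf^\nu+\Sd^\nu)$ is at most $5\sigma$. Applying this $Q$ requires at most $(5m+3)^{d+1}$ products with matrices $\St_s$, where $d\ge0$ is the least integer such that $\kappa^\nu\le(2\gamma)^{2^d}$.
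\end{proposition}

\emph{Proof.} We proceed by induction, and we first show that
\begin{equation}\label{eq:pre}
(6\gamma)^{-1}Z^{-1}\le P\le6\gamma Z^{-1},\qquad J(W_0v,v)\le4\gamma^2\,\|v\|^2_{\St_t^{[s]}}\,.
\end{equation}

\noindent\emph{Case 1:} $t\le2\gamma s$. Then $\St_t\le4\gamma sI$. Hence $sI\le Z\le(1+4\gamma)sI$ and $\St_t\le(1+4\gamma)\St_t^{[s]}$, which imply \eqref{eq:pre} because $\gamma\ge3$.

\smallskip

\noindent\emph{Case 2:} $t>2\gamma s$. Then $q\ge2s$. By \eqref{eq:ind} for $[q,t]$ and by \eqref{eq:chain}, for all $v$ and $w$,
\begin{equation}\label{eq:comp}
J(W_+w,v)\le J_+(W_+w,w)+2s\|w-v\|^2\le2\gamma\|w\|^2_{\St_q}+2s\|w-v\|^2\le2\gamma J_-(w,v)\,.
\end{equation}
Taking $w=W_-v$ and using $\St_q\le\gamma\St_t$, we obtain the second bound in \eqref{eq:pre}. Taking $v=0$, we find $W_+^TZW_+\le2\gamma Z_-$ or, equivalently, $W_+Z_-^{-1}W_+^T\le2\gamma Z^{-1}$. Since $Z_+\ge Z$, it follows that $P\le(2+4\gamma)Z^{-1}\le6\gamma Z^{-1}$.

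Next, $\|u\|^2_{P^{-1}}$ is the minimum of $\|u_1\|^2_{Q_+^{-1}}+\|u_2\|^2_{Q_-^{-1}}$ over all splittings $u=u_1+W_+u_2$. We choose $u_2=u$. Since
\[
\|u-W_+u\|^2_{Z_+}\le2\|u\|^2_{\St_t}+2J_+(W_+u,u)\le6\|u\|_Z^2\qquad\mbox{and}\qquad Z_-\le\gamma Z\,,
\]
we get $P^{-1}\le2(6+\gamma)Z\le6\gamma Z$. This proves \eqref{eq:pre}.

\smallskip

In both cases, $I-QZ$ is the Chebyshev residual polynomial evaluated at $PZ$. Thus $Q$ is symmetric, and $\|I-QZ\|_Z\le2e^{-m/(3\gamma)}\le1/(2\gamma)\le1/6$. This is the first part of \eqref{eq:ind}. The minimizer of $J(\cdot,v)$ is $u_*=sZ^{-1}v$, and
\[
J(u,v)=\|v\|^2_{\St_t^{[s]}}+\|u-u_*\|_Z^2\,,\qquad Wv-u_*=(I-QZ)(W_0v-u_*)\,.
\]
Therefore $\|Wv-u_*\|_Z^2\le J(W_0v,v)/(4\gamma^2)$, and \eqref{eq:pre} gives the second part of \eqref{eq:ind}.

For the band $[1,\kappa^\nu]$, $Z$ lies between $1/(2\sigma)$ and $3/2$ times $\Sf^\nu+\Sd^\nu$, which yields the condition number. Finally, each of $Q$, $W$ and $W^T=sQ+W_0^T(I-ZQ)$ needs at most $m+1$ products with $\St_t$ and $4m+2$ applications of $Q_\pm$, $W_\pm$ or $W_\pm^T$. The recursion has depth $d$, and the count follows. $\Box$

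\medskip

Let $\nu=\sigma=1$, $2\le\beta\le\kappa$ and $\ell=2\log\kappa/\log\beta\ge2$. Then $d+1\le2\log_2\ell$ and $\log(5m+3)=O(\log\beta)$, and two PCG iterations halve the error. This proves the upper bound in Theorem~\ref{thm}(i).

\subsection{Other exponents and methods without Robin conditions}

\begin{proposition}\label{prop:other}
The upper bounds in Theorem~\ref{thm}(ii)--(iv) hold.
\end{proposition}

\emph{Proof.} \emph{Part (iv).} For $x\in[1,\kappa]$, write $x^{[s]}=x/(1+x/s)$ if $s\ge\sqrt\kappa$, and $x^{[s]}=s/(1+s/x)$ otherwise. The denominator $y$ lies in $[1,1+\sqrt\kappa]$. On this interval, Chebyshev approximation gives a polynomial $\chi$ of degree $O(\kappa^{1/4})$ with $1/2\le y\chi(y)\le1$. Replacing $1/y$ by $\chi(y)$, we obtain \eqref{eq:sigma} with $\sigma=2$ from $O(\kappa^{1/4})$ products with $\Sigma_i^{\pm1}$, and Proposition~\ref{prop:rec} applies.

\smallskip

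\noindent\emph{A rational approximation.} Fix an integer $l>\nu$. For $1\le s\le t$, with $s$ a power of two, let
\[
g_{s,t}(x)=c_\nu\sum_{s\le2^j\le t}2^j\Big(\frac{x}{x+2^{j/\nu}}\Big)^l,\qquad G_{s,t}=g_{s,t}(\Sf)+g_{s,t}(\Sd)\,.
\]
One product with $G_{s,t}$ costs $O(1+\log(t/s))$ Robin solves. With $y=x^\nu$, the $j$-th term is comparable to $2^j\min\{1,(y/2^j)^{l/\nu}\}$. Summing the geometric series, we find $c_\nu>0$ and $\sigma\ge1$, depending only on $\nu$, such that $g_{s,t}(x)\le y^{[t]}$ for all $y>0$ and $y^{[t]}\le\sigma g_{s,t}(x)$ for $y\ge s$. For $y<s$, we have $y^{[t]}\le2y^{[s]}$. Hence
\begin{equation}\label{eq:G}
G_{s,t}\le S_t\le\sigma G_{s,t}+2S_s\,,\qquad S_t\le\sigma G_{1,t}\,.
\end{equation}

\noindent\emph{Part (iii).} We apply Proposition~\ref{prop:rec} with $\St_t=G_{1,t}$. Since $\Sigma_i^\nu\le\Sigma_i\le\kappa^{1-\nu}\Sigma_i^\nu$, PCG needs $O(\kappa^{(1-\nu)/2})$ iterations, each of polylogarithmic cost.

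\smallskip

\noindent\emph{Part (ii).} We replace the recursion by one multilevel sweep, in the spirit of \cite{BPX}. Fix a power of two $\theta$ such that $\theta^{1-1/\nu}\ge4(2\sigma+20)\beta$. Let $t_j=\theta^j$ and $a_j=t_j^{1/\nu}$ for $0\le j\le n$, where $n$ is the first index with $a_n\ge\kappa$, and set $|v|_j^2=(a_j/t_j)\|v\|^2_{S_{t_j}}$. Below, the constants in $\lesssim$ and $\simeq$ depend only on $\beta$ and $\nu$. Since $\nu>1$, we have $\sum_ja_j\min\{(x/a_j)^\nu,1\}\simeq x$ on $[1,\kappa]$. Therefore
\begin{equation}\label{eq:levels}
\sum_j|v|_j^2\simeq\|v\|_\Sigma^2\,,\qquad |v|_j^2\le2a_j\|v\|^2 .
\end{equation}

Let $s=t_j$, $t=t_{j+1}$ and $G=G_{s,t}\le2\theta sI$. Apply Richardson's iteration to $(G+sI)u=sv$, starting from $u=v$. Since $G\le(1+2\theta)G^{[s]}$, a number of steps depending only on $\theta$ yields a polynomial $W_j$ in $G$ such that
\[
\|W_jv\|_G^2+s\|W_jv-v\|^2\le2\|v\|^2_{G^{[s]}}\le2\beta\|v\|^2_{S_s}\,,
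\]
where we used Proposition~\ref{prop:J}. It follows that $\|W_jv\|^2_{S_s}\le2\|v\|^2_{S_s}+4s\|W_jv-v\|^2\le10\beta\|v\|^2_{S_s}$. Then \eqref{eq:G} and the choice of $\theta$ give
\begin{equation}\label{eq:Wj}
|W_jv|_{j+1}\le\tfrac12|v|_j\,,\qquad a_j\|W_jv-v\|^2\le2\beta\,|v|_j^2\,.
\end{equation}

Define $P_0=I$ and $P_{j+1}=a_{j+1}^{-1}I+W_jP_jW_j$. Applying $P_n$ costs $O(\log\kappa)$ solves. Moreover, $\|u\|^2_{P_n^{-1}}$ is the minimum of $\mathcal{E}=\sum_ja_j\|e_j\|^2$ over all sequences with
\[
u_0=e_0\,,\qquad u_{j+1}=W_ju_j+e_{j+1}\,,\qquad u_n=u\,.
\]
The choice $u_j=u$ for all $j$ gives $\mathcal{E}\lesssim\|u\|_\Sigma^2$, by \eqref{eq:levels} and \eqref{eq:Wj}. Conversely, every such sequence satisfies $|u_{j+1}|_{j+1}\le\frac12|u_j|_j+\sqrt{2a_{j+1}}\,\|e_{j+1}\|$. Hence $\sum_j|u_j|_j^2\lesssim\mathcal{E}$ and, by \eqref{eq:Wj}, $\sum_ja_j\|u_{j+1}-u_j\|^2\lesssim\mathcal{E}$. The $a_j$ grow geometrically, so Young's convolution inequality gives $\sum_ja_j\|u-u_j\|^2\lesssim\mathcal{E}$. By \eqref{eq:levels}, $\|u\|_\Sigma^2\lesssim\mathcal{E}$. Thus, the condition number of $P_n\Sigma$ is bounded independently of $\kappa$. $\Box$

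\section{Lower bounds}\label{sect:lower}

We first reduce general algebraic methods to subspaces of Krylov type. The idea of hiding a fixed problem by a rotation comes from \cite{NY}, and reductions of randomized methods to block Krylov methods for one matrix are developed in \cite{Chewi,DEM}. We include a proof for our setting.

Consider a problem $(\Sf,\Sd,b)$, $b\ne0$, on a Euclidean space $H$. For a sequence $R_1,\dots,R_T$ of matrices of admissible local solves, let $\mathcal{K}_0=\mbox{span}\{b\}$ and $\mathcal{K}_j=\mathcal{K}_{j-1}+R_j\mathcal{K}_{j-1}$.

\begin{proposition}\label{prop:red}
Suppose that, for every such sequence,
\begin{equation}\label{eq:hard}
\min_{w\in\mathcal{K}_T}\|\lambda-w\|_\Sigma\ge0.6\,\|\lambda\|_\Sigma\,.
\end{equation}
Then every algebraic method with $T$ local solves fails to halve the error, with probability greater than $1/2$, on some problem whose matrices are an orthogonal transform of a direct sum of copies of $(\Sf,\Sd)$.
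\end{proposition}

\emph{Proof.} On $H\otimes\mathbb{R}^N$, with $N$ large, consider the matrices $U(\Sigma_i\otimes I)U^T$ and the right-hand side $U(b\otimes e_1)$, where $U$ is a uniformly distributed orthogonal matrix. We fix the random choices of the method, and we treat its output as query number $T+1$, with $R_{T+1}=I$.

We construct subspaces $\{0\}=\mathcal{G}_0\subset\mathcal{G}_1\subset\dots\subset\mathbb{R}^N$, and after query $j$ we reveal the restriction of $U$ to
\[
Y_j=\mathcal{K}_j\otimes e_1+H\otimes\mathcal{G}_j\,.
\]
We maintain two properties: the revealed data determine the first $j$ answers and, conditionally on these data, $U$ is uniform among the orthogonal extensions of $U|_{Y_j}$.

The $j$-th query, a vector $v$ and a matrix $R_j$, is determined by the earlier data. Choose a unit vector $v'\perp UY_{j-1}$ with $v\in UY_{j-1}+\mathbb{R}v'$. Then $U^Tv'$ is uniform on the unit sphere of $Y_{j-1}^\perp$. Multiply it by an independent chi-distributed length, and add an independent standard Gaussian vector of $Y_{j-1}$. The result $g_j$ is a standard Gaussian vector of $H\otimes\mathbb{R}^N$, independent of the earlier data. We view it as a $\dim H\times N$ matrix, and let $\mathcal{G}_j$ be spanned by $\mathcal{G}_{j-1}$ and its rows. Both $U^Tv'$ and $(R_j\otimes I)U^Tv$ lie in $Y_j$. Revealing $g_j$, and then $U|_{Y_j}$, therefore preserves the two properties.

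At the end, $U^T\widetilde\lambda\in\mathcal{K}_T\otimes e_1+H\otimes\mathcal{G}_{T+1}$. Let $\Pi$ be the orthogonal projection onto $\mathcal{G}_{T+1}^\perp$. Since $I\otimes\Pi$ commutes with $\Sigma\otimes I$, the error is at least $0.6\,\|\Pi e_1\|\,\|\lambda\|_\Sigma$. The space $\mathcal{G}_{T+1}$ is spanned by $(T+1)\dim H$ independent Gaussian vectors, so $1-\|\Pi e_1\|^2$ has mean $(T+1)\dim H/N$. The probability of failure thus tends to one as $N\to\infty$. Averaging over the random choices of the method, we find one $U$ on which it fails with probability greater than $1/2$. $\Box$

\medskip

Direct sums and orthogonal transforms preserve \eqref{eq:kappa} and \eqref{eq:hyp}, so it remains to find problems that satisfy \eqref{eq:hard}.

\subsection{A nearly diagonal pair that is hard to couple}

As in \cite{AS,WS}, we place the unknowns on a chain along which each local solve transports information by at most one site. The difficulty is to obtain a solution that spreads over many sites while $\beta$ stays bounded. We use a filter that is an isometry in $L^2$, but behaves like an $r$-fold summation over $n\simeq\log\kappa$ scales in the energy norm. Its gain is at least of order $n^{r-1}$, whereas $\beta$ grows only exponentially in $r$ and does not depend on $n$.

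Fix integers $n,r\ge1$ and $T\ge0$, and let $N=2T+2$. Let $\cH$ be the Hardy space of real power series $x=\sum_kx^{(k)}z^k$ with $\|x\|^2=\sum_k|x^{(k)}|^2<\infty$. The function
\[
K(z)=\Big(\frac{2z-1}{2-z}\Big)^r=\Big(-2+\frac3{2-z}\Big)^r
\]
has modulus one on the unit circle, so multiplication by $K$ is an isometry of $\cH$. For $g=(g_j)\in\cH^N$, with sites $j\in\mathbb{Z}/N\mathbb{Z}$, set
\[
(Mg)_j=\tfrac1{10}(9g_j+g_{j+1})\,,\qquad (Dg)_j=\tfrac3{10}(g_j-g_{j+1})\,.
\]
These circulant operators satisfy $M^TM+D^TD=I$. Hence $\iota g=(Mg,DKg)$ is an isometry from $\cH^N$ to $\cH^N\times\cH^N$. Let $V$ be its range, and let $\Pi_V=\iota\iota^T$ be the orthogonal projection onto $V$. Note that $\Pi_V$ couples only neighbouring sites. On $\cH^N\times\cH^N$, let $A$ multiply every coefficient of $z^k$ by $4^{\min\{k,n\}}$, and let
\[
B=\Pi_V+4^n(I-\Pi_V)\,.
\]

Let $H$ be the orthogonal complement of $(z^n\cH)^N\times(z^nK\cH)^N$. It has the finite dimension $N(2n+r)$. It is invariant under $A$, because $A=4^nI$ on $H^\perp$. It is also invariant under $\Pi_V$, because $\iota$ maps polynomials of degree less than $n$ into $H$, and $(z^n\cH)^N$ into $H^\perp$. We define
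\begin{equation}\label{eq:pair}
\Sf=(A|_H)^{1/\nu},\qquad\Sd=(B|_H)^{1/\nu}.
\end{equation}
Both spectra lie in $[1,\kappa_n]$, with $\kappa_n=4^{n/\nu}$.

\begin{proposition}\label{prop:diag}
For all $n$ and $T$, the pair \eqref{eq:pair} is $(4\cdot72^{2r},\nu)$-diagonalizable.
\end{proposition}

\emph{Proof.} We construct a projection onto $V$ that is bounded for both $\|\cdot\|$ and $\|\cdot\|_A$. After complexification and a discrete Fourier transform in $j$, $M$ and $D$ become scalars with $|M|\ge4/5$ and $|D|\le3/5$. For each frequency, $V$ becomes a graph $\{(x,\omega Kx)\}$ with $|\omega|\le3/4$. Write
\[
\omega K=\varepsilon\zeta^r,\quad|\varepsilon|=1\,,\qquad\zeta=|\omega|^{1/r}\,\frac{2z-1}{2-z}\,,\qquad\phi=\frac2{\zeta+2}\,,\qquad\psi=1-\phi=\frac{\zeta\phi}2\,.
\]
For $|z|<2$, we have $\mbox{Re}\,(2-z)^{-1}>1/4$, so that $\mbox{Re}\,\zeta\ge-5/4$. Thus $\phi$ is analytic there and takes values in the disc with diameter $[0,8/3]$. In particular, $|\phi|,|\psi|\le3$. Splitting the binomial expansion of $(\phi+\psi)^{2r-1}$ into two halves gives the B\'ezout identity
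\[
1=\phi^r\Phi+\psi^r\Psi\,,\qquad|\Phi|,|\Psi|\le4^{r-1}3^{r-1},
\]
of the kind used in wavelet design \cite{Daubechies}. Define
\[
\mathcal{P}(x,y)=(g,\omega Kg)\,,\qquad g=\phi^r\Phi\,x+\overline\varepsilon\,(\phi/2)^r\Psi\,y\,.
\]
If $y=\omega Kx$, then $g=x$, so $\mathcal{P}$ is a projection onto the graph. It acts as multiplication by an analytic $2\times2$ matrix whose entries have moduli $|\phi^r\Phi|$, $|(\phi/2)^r\Psi|$, $|(2\psi)^r\Phi|$ and $|\psi^r\Psi|$. All are at most $6^r12^{r-1}$, so the matrices of $\mathcal{P}$ and $I-\mathcal{P}$ have norm at most $72^r$ for $|z|<2$.

By Parseval's identity, both operators are then bounded by $72^r$ for the norm $(\sum_k4^k|w^{(k)}|^2)^{1/2}$. The coefficients of degree at most $l$ of a product depend only on those of its factors. Hence, the same bound holds for each truncated form $\sum_{k\le l}4^k|w^{(k)}|^2$. Both $\|w\|^2$ and $\|w\|_A^2$ are nonnegative combinations of these forms, since their weights divided by $4^k$ are nonincreasing and tend to zero.

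We transform back, take the real part of $\mathcal{P}$, and compose it with the orthogonal projection onto $H$, which commutes with $A$ and $\Pi_V$. This gives a projection $w\mapsto w'$ of $H$ onto $V\cap H$. Both this projection and its complement $w\mapsto w''=w-w'$ have norm at most $72^r$ for $\|\cdot\|$ and for $\|\cdot\|_A$. Consider the forms
\[
f_0=\|w'\|^2+\|w''\|^2,\qquad f_f=\|w'\|_A^2+\|w''\|_A^2\,,\qquad f_p=f_0+(4^n-1)\|w''\|^2 .
\]
They are diagonal in a common basis: diagonalize $\|\cdot\|_A^2$ orthogonally on the range and on the kernel of the projection. Moreover,
\[
\|w\|_B^2=\|w\|^2+(4^n-1)\,\mbox{dist}(w,V)^2,\qquad72^{-r}\|w''\|\le\mbox{dist}(w,V)\le\|w''\|\,.
\]
Thus $\|w\|^2$, $\|w\|_A^2$ and $\|w\|_B^2$ lie between $(2\cdot72^{2r})^{-1}$ and $2$ times $f_0$, $f_f$ and $f_p$, respectively. This is \eqref{eq:hyp}. $\Box$

\begin{proposition}\label{prop:low}
Let $\Lambda=\max_{1\le k\le n}2^{k/\nu}|K^{(k)}|$, where $K^{(k)}$ is the coefficient of $z^k$ in $K$. If $\beta\ge4\cdot72^{2r}$ and $\kappa\ge4^{n/\nu}$, then $T_\nu(\beta,\kappa)\ge\Lambda/12-1$.
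\end{proposition}

\emph{Proof.} Assume that $T+1\le\Lambda/12$. By Propositions~\ref{prop:red} and~\ref{prop:diag}, it suffices to verify \eqref{eq:hard} for the pair \eqref{eq:pair}. For $w=(x,y)\in H$, let $\xi_j$ be the coefficient of $z^n$ in $Kx_j$, and define $b\in H$ by $b^Tw=\sqrt{\kappa_n}\,\xi_0$.

The vector $b$ is supported at site $0$. Functions of $\Sf$ act on each site separately, and functions of $\Sd$ are combinations of $I$ and $\Pi_V$. Therefore, every $w\in\mathcal{K}_T$ vanishes at site $T+1$.

The map $(x,y)\mapsto DKx-My$ vanishes on $V$ and has norm at most one. Taking its coefficients of $z^n$, we obtain
\[
\|D\xi\|\le\|y^{(n)}\|+\mbox{dist}(w,V)\le\kappa_n^{-1/2}\big(\|w\|_{\Sf}+\|w\|_{\Sd}\big)\,.
\]
For $w\in\mathcal{K}_T$, we have $\xi_0=\frac{10}3\sum_{j=0}^T(D\xi)_j$, and so $(b^Tw)^2\le23\,(T+1)\|w\|_\Sigma^2$. Hence, the $\Sigma$-orthogonal projection of $\lambda$ onto $\mathcal{K}_T$ has squared energy norm at most $23\,(T+1)$.

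On the other hand, take $x_j=z^{n-k}$ and $y_j=0$ for all $j$, where $k$ attains the maximum in $\Lambda$. This vector $w$ lies in $V\cap H$, so $\|w\|_\Sigma^2\le2N\,4^{(n-k)/\nu}$, while $b^Tw=2^{n/\nu}K^{(k)}$. Thus
\[
\|\lambda\|_\Sigma^2\ge\frac{(b^Tw)^2}{\|w\|_\Sigma^2}\ge\frac{\Lambda^2}{4(T+1)}\ge36\,(T+1)\,.
\]
Since $1-23/36>0.6^2$, \eqref{eq:hard} follows. $\Box$

\medskip

For $\nu<1$, we take $r=1$ and $n=\lfloor\nu\log_4\kappa\rfloor$. Then $K^{(k)}=3/2^{k+1}$ for $k\ge1$, and $\Lambda=\frac32\kappa_n^{(1-\nu)/2}$. This proves the lower bound in Theorem~\ref{thm}(iii).

For $\nu=1$ and $2\le r\le n$, we use $K(2z)=(-2+\frac32(1-z)^{-1})^r$. It shows that, for $k\ge1$, $2^kK^{(k)}$ is a polynomial in $k$ of degree $r-1$ with leading coefficient $(3/2)^r/(r-1)!$. Its difference of order $r-1$ with step $\delta=\lfloor(n-1)/(r-1)\rfloor$, starting at $k=1$, equals $(3/2)^r\delta^{r-1}$ and is at most $2^{r-1}\Lambda$. Therefore,
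\begin{equation}\label{eq:explicit}
T_1(4\cdot72^{2r},4^n)\ge\frac1{12}\Big(\frac34\Big\lfloor\frac{n-1}{r-1}\Big\rfloor\Big)^{r-1}-1\,.
\end{equation}
Let $e^{80}\le\beta\le\kappa$, and choose $r=\lfloor(\log\beta)/20\rfloor\ge4$ and $n=\lfloor\log_4\kappa\rfloor\ge(\log\kappa)/2$. Then $4\cdot72^{2r}\le\beta$ and, with $\ell=2\log\kappa/\log\beta$ as before, $\delta\ge n/r-1\ge4\ell$. By \eqref{eq:explicit},
\[
T_1(\beta,\kappa)\ge\tfrac1{12}(3\ell)^{r-1}-1\ge\ell^{\,r-1}\ge\ell^{(\log\beta)/40}.
\]
This is the lower bound in Theorem~\ref{thm}(i) for $\beta\ge e^{80}$. The proofs of Propositions~\ref{prop:red} and~\ref{prop:low} are unchanged if a local solve may apply any function of $\Sf$ or of $\Sd$. Thus \eqref{eq:explicit} persists even if fractional powers and spectral projections of each subproblem are available at unit cost.

\subsection{Commuting pairs}

Commuting pairs are $(1,\nu)$-diagonalizable for every $\nu$, and they provide the remaining lower bounds.

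\begin{proposition}\label{prop:comm}
There is $c>0$ such that, for large $\kappa$, every algebraic method needs at least $c\log\kappa$ local solves on some commuting pair satisfying \eqref{eq:kappa}. Without Robin solves, it needs at least $c\,\kappa^{1/4}$, even if $\Sd=\kappa\Sf^{-1}$.
\end{proposition}

\emph{Proof.} We verify \eqref{eq:hard} in both cases. Let $\Delta=\mbox{diag}(d_1,\dots,d_n)$, where $d_i=10^{4(i-1)}$ and $n$ is the largest index with $d_n\le\kappa$. On $H=\mathbb{R}^{n\times n}$, set $\Sf X=\Delta X$, $\Sd X=X\Delta$ and $b_{ij}=2(d_id_j/(d_i+d_j))^{1/2}$. Every $w\in\mathcal{K}_T$ has entries $\varphi_{ij}b_{ij}$, where each column of $\varphi$ is a rational function of $d_i$ with one fixed denominator and a numerator of degree at most $T$. Hence $\varphi$ has rank at most $T+1$. In the Frobenius norm,
\[
\|\lambda-w\|_\Sigma=\|E-2\Delta^{1/2}\varphi\,\Delta^{1/2}\|_F\,,\qquad\|\lambda\|_\Sigma=\|E\|_F\,,\qquad E_{ij}=\frac{2\sqrt{d_id_j}}{d_i+d_j}\,.
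\]
By Gershgorin's theorem, the eigenvalues of $E$ lie in $[0.95,1.05]$. If $T+1\le n/2$, the relative error is therefore at least $0.95/(1.05\sqrt2)>0.6$.

For the second claim, let $y_0,\dots,y_{T+1}$ be the Chebyshev extremal points of $[2\sqrt\kappa,\kappa+1]$, and let $L_i$ be their Lagrange polynomials. The sum $\tau=\sum_i|L_i(0)|$ is the modulus at $0$ of the Chebyshev polynomial of degree $T+1$ for this interval. Hence $\tau\le\cosh(C(T+1)\kappa^{-1/4})\le5/3$ if $T+1\le c\,\kappa^{1/4}$. Let $\Sf$ be diagonal, with two entries $x_i$ and $\kappa/x_i$ for each $i$, where $x_i+\kappa/x_i=y_i$. Let $\Sd=\kappa\Sf^{-1}$, and let the two corresponding entries of $b$ equal $(y_i|L_i(0)|/(2\tau))^{1/2}$, so that $\|\lambda\|_\Sigma=1$.

Every element of $\mathcal{K}_T$ is a Laurent polynomial of degree at most $T$ in $\Sf$, applied to $b$. Symmetrizing this polynomial under $x\mapsto\kappa/x$ does not increase the error, and it produces a polynomial of degree at most $T$ in $\Sigma$. The squared error then equals $\tau^{-1}\sum_i|L_i(0)|\chi(y_i)^2$, where $\chi$ has degree at most $T+1$ and $\chi(0)=1$. Since $\sum_iL_i(0)\chi(y_i)=1$, the Cauchy-Schwarz inequality bounds it from below by $\tau^{-2}\ge0.6^2$. $\Box$

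\medskip

This proves the lower bounds in Theorem~\ref{thm}(ii) and (iv). It also covers (i) for $2\le\beta<e^{80}$, since then $\ell^{(\log\beta)/160}\le(3\log\kappa)^{1/2}$. The proof of Theorem~\ref{thm} is complete.

\section{Application to the Stokes-Darcy problem}\label{sect:sd}

On any geometry, \eqref{eq:hyp} holds with $\nu=1$ whenever $\Sf$ and $\Sd$ are spectrally equivalent to functions of one interface operator, such as a discrete surface Laplacian. Only a bound on the equivalence constants is needed to run the method of Sect.~\ref{sect:method}. The operator, the orders of the two physics and their parameters may all be unknown.

We can also verify \eqref{eq:hyp} directly for one implicit time step in a heterogeneous layered medium. Let $\Omega_f$ and $\Omega_p$ be two slabs in two or three dimensions, periodic along a flat interface, with energies
\[
a_f(\mathbf{u})=\int_{\Omega_f}\big(2\mu_f|\nabla^s\mathbf{u}|^2+c_f|\mathbf{u}|^2\big)+\int_\Gamma\xi_f|\mathbf{u}_\tau|^2,\qquad
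a_p(p)=\int_{\Omega_p}\big(\nabla p\cdot\boldsymbol{\eta}_p\nabla p+c_p\,p^2\big)\,.
\]
Here $c_f,c_p\ge0$ account for inertia and storage. Assume that the finite element spaces are invariant under the translations of a uniform interface grid, that the normal velocity has one nodal unknown per grid point, and that the boundary conditions make $\Sf$ and $\Sd$ well defined and positive definite. MINI and $\mathbb{P}_1$ elements, with any mesh grading in depth, are an example of such spaces.

\begin{proposition}\label{prop:sd}
In this setting, suppose that each of the measurable coefficients $\mu_f$, $c_f$, $\xi_f$, $\boldsymbol{\eta}_p$, $c_p$ lies between a function of depth alone and $\beta$ times that function, where $2\le\beta\le\kappa$. Then the pair is $(\beta,1)$-diagonalizable. The preconditioner $Q$ gives $Q\Sigma$ a condition number of at most $5$, and it uses at most $(2\log\kappa/\log\beta)^{C\log\beta}$ Robin solves.
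\end{proposition}

\emph{Proof.} Let $\Sf^0$ and $\Sd^0$ correspond to the depth-dependent coefficients. They commute with the grid translations, whose joint eigenspaces on the complexified interface space are one-dimensional. Hence, they commute with each other. Next, $\|\lambda\|^2_{\Sf}$ is the minimum of $a_f(\mathbf{u})$ over the discretely divergence-free $\mathbf{u}$ with $\mathbf{u}\cdot\mathbf{n}=\lambda$, and $\|\lambda\|^2_{\Sd}=\max_p(\int_\Gamma\lambda p)^2/a_p(p)$. Thus \eqref{eq:hyp} holds with $F_0=I$, $F_f=\Sf^0$ and $F_p=\Sd^0/\beta$, and Proposition~\ref{prop:rec} applies. $\Box$

\medskip

The mesh size, the time step, the two depths, the anisotropy and the contrast between layers enter this bound only through $\log\kappa$.

For comparison, consider \eqref{eq:PNN} on the half-plane symbols $2\mu_fk$ and $1/(\eta_pk)$, $k\in[\kmin,\kmax]$, of \cite{DR}. The tests in \cite{DR} have $2\mu_f\eta_p\kmax^2<1$, so that the Darcy symbol dominates and \eqref{eq:PNN} is effective. If instead $2\mu_f\eta_p\kmin\,\kmax=1$, the scaled symbols are $x$ and $\kappa/x$ with $\kappa=\kmax/\kmin$, and the optimized weights coincide. Then $P_{NN}$ is a multiple of $\Sigma$, and $P_{NN}\Sigma$ has condition number $(\kappa+1)^2/(4\kappa)$, the square of that of $\Sigma$. By Proposition~\ref{prop:comm}, no algebraic method without Robin solves has bounded cost on all pairs with these symbols.

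Finally, the constants in Sect.~\ref{sect:method} are large, and we make no claim about running times on practical meshes. Nor do we claim that the pair \eqref{eq:pair} arises from a differential equation. When the matrices in \eqref{eq:hyp} are known and $\nu=1$, the preconditioner $(F_f+F_p)^{-1}$ gives $O(\sqrt\beta)$ iterations for every $\kappa$. Theorem~\ref{thm}(i) therefore measures the price of not knowing them, up to the constant in the exponent, whose exact value remains open.

\end{document}
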